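\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Non-Parametric Estimation of Generation Times without Exposure Data by Means of Two Epidemic Growth Rates}}
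\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generation time of an infectious disease is usually estimated from transmission pairs with the help of exposure windows or of an externally supplied incubation distribution. We show that neither is needed if serial intervals are observed under two different, known exponential growth rates, with the same incubation and generation time distributions under both. If incubation periods and generation time are independent, the two serial interval distributions determine the generation time distribution, and the incubation distribution up to a shift. No shape or smoothness condition is required. One growth rate is not enough. Three also identify a linear dependence, with slope below one, of the generation time on the infector's non-degenerate incubation period. In the independent model we construct a Laguerre series estimator by linear least squares. Under an exponential moment condition and a known bound on the location of the incubation period, it is asymptotically normal at rate $\sqrt n$ for the reproduction number at every non-negative growth rate and for all moments of the generation time. This holds whatever the decay or the zeros of the characteristic functions. Finally, we find the minimax rate for the generation time density when the smaller growth rate is zero and the transforms obey two-sided polynomial bounds.
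\end{abstract}

\textbf{Keywords:} Generation Time, Serial Interval, Blind De-Convolution, Laguerre-Polynomials, Epidemics

\section{Introduction}
\label{sec:introduction}
How much must transmission be reduced to stop an epidemic that grows at rate $s$? The answer is given by the reproduction number $R(s)$. By the Euler-Lotka-Equation (cf.\ \citet{WL07}) it satisfies
\begin{equation}
\label{eq:EL}
R(s)^{-1}=g(s):=\IE\left(e^{-sG}\right),
\end{equation}
where the generation time $G$ is the delay between the infections of an infector and an infectee. Infections are rarely observed. Contact tracing records instead the serial interval $S=G+I_2-I_1$ between the two symptom onsets, where $I_1$ and $I_2$ are the two incubation periods. Recovering the law of $G$ from that of $S$ is a de-convolution problem with unknown noise.

The usual remedy is information about exposure. \citet{Getal20} and \citet{FWK20} take the incubation distribution from separate exposure data and fit a parametric law for $G$. \citet{KVK22} drop the parametric assumptions. They suppose that each infector comes with a window containing the infection time, prove consistency of a Laguerre sieve estimator, and single out asymptotic normality for features like \eqref{eq:EL} as the main open question. Windows, however, arise mostly from travel early in an outbreak. Even in the data analysed by \citet{KVK22} some are missing and are imputed to begin 60 days before symptom onset. We ask what can be learned when all of them are missing.

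Our starting point is a secondary feature of their model. Pairs come from several locations, each with a known growth rate; their simulations use the rates $0$ and $\log(2)/5$. In a growing epidemic, people who fall ill today tend to have been infected recently. The growth rate therefore tilts the law of $I_1$ and leaves that of $G+I_2$ unchanged. This effect is known as a source of bias (\citet{BS19,P21}). We show that it carries enough information to separate the signal from the noise.

The contribution of this paper consists of three results. In all of them the growth rates are known, and the laws of the incubation period and of $G$ are the same in all locations.
\begin{enumerate}
\item \emph{Identification.} If $I_1,I_2,G$ are independent, the serial interval distributions at two growth rates determine the law of $G$, and the incubation law up to a shift. One rate does not suffice. With three rates, $G$ may depend linearly on a non-degenerate $I_1$, with an unknown slope below one.
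\item \emph{Asymptotic normality.} Under independence, an exponential moment condition and a known bound on the location of the incubation period, we estimate $R(s)$ for every $s\geq0$ and all moments of $G$ at rate $\sqrt n$. The limits are normal and the bootstrap is valid. Nothing is assumed about smoothness or about zeros of characteristic functions.
\item \emph{Minimax rate.} Under independence, let the smaller growth rate be zero, and let the transforms of the incubation period and of $G$ decay exactly like $|t|^{-\alpha}$ and $|t|^{-\gamma}$, with $\gamma\geq1$ and without zeros. Then the minimax integrated squared error for the density of $G$ has order $n^{-(2\gamma-1)/(2\gamma+4\alpha+1)}$.
\end{enumerate}
The second result rests on a stability inequality for a difference equation (Proposition \ref{prop:stability}). The inequality holds for all distributions on the half-line because their transforms cannot decay exponentially in the imaginary direction.

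The closest earlier work is \citet{P21}. They derive the serial interval distribution at a growth rate $r$ and show that it determines the single number $R(r)$. To our knowledge it has not been observed that two rates determine the whole distribution of $G$. Non-parametric estimation of the incubation period from windows is studied by \citet{G23}, and of the serial interval itself by \citet{GH25}. De-convolution with unknown noise typically relies on a sample of the noise (\citet{J09}), on repeated measurements (\citet{LV98,CGL24}), or on symmetric noise together with an indecomposability condition on the signal (\citet{DH16}). We assume none of these. Several of our tools are classical. Eliminating a common factor by cross-multiplication is standard in multi-channel blind de-convolution (\citet{XLTK95}). The uniqueness argument for the resulting difference equation is that of \citet{K48}, and its solution by a cotangent kernel goes back to \citet{N24}. Lemma \ref{lem:band} is a variant of the theorem of \citet{AH49}. The link between $\sqrt n$-estimability and inequalities like ours is familiar from instrumental regression (\citet{ST12}), where such a condition is assumed.

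Section \ref{sec:model} describes the observations and Section \ref{sec:methodology} the estimators. The three theorems are stated, discussed and proven in Section \ref{sec:theory}. Section \ref{sec:conclusion} lists what remains open. The Appendix contains the results we quote and the remaining proofs.

\section{Model}
\label{sec:model}
An index case is infected at time $T_1$ and shows symptoms at $S_1=T_1+I_1$. The secondary case shows symptoms at $S_2=T_1+G+I_2$. The incubation periods are distributed like a variable $I$, and we write
$$b(z):=\IE\left(e^{-zI}\right),\qquad g(z):=\IE\left(e^{-zG}\right),\qquad j(z):=b(z)g(z).$$

In the main specification of \citet{KVK22}, $T_1$ has a density proportional to $e^{rt}$ on an observed window, where $r$ is the local growth rate. Without a window, we let the infection times of index cases form a Poisson process with intensity proportional to $e^{rt}$. Each point is marked with an independent copy of $(I_1,I_2,G)$. Substituting $x=t+I_1$ gives, for every measurable $f\geq0$,
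$$\int\IE f(t+I_1,G+I_2-I_1)\,e^{rt}dt=\int\IE\left(e^{-rI_1}f(x,G+I_2-I_1)\right)e^{rx}dx.$$
If $b(r)<\infty$, the points $(S_1,S)$ therefore have intensity proportional to $e^{rx}dx\,P_r(ds)$, where
\begin{equation}
\label{eq:Pr}
P_r(A):=\frac{1}{b(r)}\,\IE\left(e^{-rI_1}\Ind(G+I_2-I_1\in A)\right).
\end{equation}
Hence the serial intervals of pairs whose index case falls ill during a given period are iid with law $P_r$. This is the forward serial interval distribution of \citet{P21}. If $I$ is bounded, growth needs to be exponential only during that period and one maximal incubation period before it.

\medskip
\textbf{Assumption (M):} Model\\
\emph{$I_1,I_2$ and $G$ are independent and non-negative, and $I_1,I_2$ are distributed like $I$. The rates $r_0<r_1$ are known and $b(r_0)<\infty$. We observe two independent iid samples $S^{(c)}_1,\dots,S^{(c)}_n$ from $P_{r_c}$, $c=0,1$.}
\medskip

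The index $c$ may denote a location or a phase of one epidemic. As in \citet{KVK22}, the laws of $I$ and $G$ do not depend on $c$. We do not require densities. Put $\Delta:=r_1-r_0$. Under (M),
\begin{equation}
\label{eq:M}
M_c(z):=\int e^{-zs}P_{r_c}(ds)=\frac{j(z)\,b(r_c-z)}{b(r_c)}
\end{equation}
whenever the transforms on the right converge absolutely. We denote the characteristic function of $P_{r_c}$ by $\Phi_c(t)=M_c(-it)$, and that of a variable $X$ by $\Phi_X$. Adding a constant to $I$ does not change \eqref{eq:Pr}. So the incubation law can at best be found up to a shift.

Independence of $G$ and $I_1$ has been questioned (\citet{HMT21,LAB21}). For identification we also consider the following weaker condition.

\medskip
\textbf{Assumption (D):} Linear Dependence\\
\emph{$G=\beta I_1+G'\geq0$ for some $\beta<1$, where $I_1,I_2,G'$ are independent and $I_1,I_2$ are distributed like $I\geq0$.}

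\begin{remark}[Other Sampling Schemes]
Suppose that pairs are recorded with a known probability $\pi(S_1,S_2)$, for example only if both onsets precede the end of the study. Their serial intervals then have a law proportional to $P_r(ds)\int e^{rx}\pi(x,x+s)dx$. If this measure is finite and the weight is positive, the law determines $P_r$. The identification results below thus extend to such schemes.
\end{remark}

\section{Methodology}
\label{sec:methodology}
We define two estimators. The first is for features of $G$ and the second for its density. The first needs the following condition.

\medskip
\textbf{Assumption (T):} Tails and Location\\
\emph{Numbers $\eta>0$ and $L$ are known such that $\IE(e^{\kappa(I_2+G)})<\infty$ for $\kappa:=2|r_0|+|r_1|+2\eta$, and $\Delta^{-1}\log(b(r_0)/b(r_1))\leq L$.}
\medskip

The quantity $\Delta^{-1}\log(b(r_0)/b(r_1))$ is an average of exponentially tilted means of $I$. If $r_0\geq0$, any upper bound for $\IE(I)$ is a valid $L$. Shifting $I$ to the right increases this quantity by the same amount and does not affect the data. \emph{Whenever (T) is assumed, we therefore shift $I$ so that $b(r_0)/b(r_1)=e^{\Delta L}$.} With $N_0:=M_0$ and $N_1:=e^{-\Delta L}M_1$, equation \eqref{eq:M} becomes
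\begin{equation}
\label{eq:N}
N_c(z)=j(z)\,b(r_c-z)/b(r_0).
\end{equation}

Let $H:=\{w\in\mathbb C:\Re w>-\eta\}$. Let $\mathcal A$ be the set of functions which are bounded and continuous on $\overline H$, analytic in $H$ and not identically zero. For a pair $a=(a_0,a_1)$ of functions on the line $\partial H$, and for functions $f,u$ on $\overline H$, put
$$\K_au(w):=a_0(w)u(w+\Delta)-a_1(w)u(w),\qquad [f,u](w):=f(w)u(w+\Delta)-f(w+\Delta)u(w).$$
We use the two pairs
$$a^I(w):=\big(N_0(r_0-w),N_1(r_0-w)\big),\qquad a^J(w):=\big(N_0(w),N_1(w+\Delta)\big).$$
Both are determined by the law of the observations. The next lemma shows that $b$ and $j$ solve linear equations with these coefficients.

\begin{lemma}
\label{lem:linear}
Assume (M) and (T), and let $(a,f)$ be $(a^I,b)$ or $(a^J,j)$. Then $a$ is bounded, $f\in\mathcal A$, and there is $q\in\mathcal A$ such that $|\K_au|=|q\,[f,u]|$ on $\partial H$ for all $u$. In particular $\K_af=0$.
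\end{lemma}
\begin{proof}
By \eqref{eq:N},
$$\K_{a^I}u(w)=\frac{j(r_0-w)}{b(r_0)}[b,u](w),\qquad \K_{a^J}u(w)=\frac{b(r_0-w)}{b(r_0)}[j,u](w).$$
On $\partial H$ the complex conjugate of $r_0-w$ is $w+r_0+2\eta$. So we may take $q(w)=j(w+r_0+2\eta)/b(r_0)$ in the first case and $q(w)=b(w+r_0+2\eta)/b(r_0)$ in the second. All arguments have real part at least $-\kappa$, which gives the boundedness.
\end{proof}

We solve these equations in a Laguerre basis. With $L_k$ the $k$-th Laguerre polynomial and $\theta\in\ell^2$ real, let
$$e_k(w):=\int_0^\infty e^{-(w+2\eta+1/2)x}L_k(x)dx=\frac{(w+2\eta-1/2)^k}{(w+2\eta+1/2)^{k+1}},\qquad u_\theta(w):=1-w\sum_{k\geq0}\theta_ke_k(w).$$
We have $b(w)=1-w\int_0^\infty e^{-wx}\IP(I>x)dx$, and $e^{2\eta x}\IP(I>x)$ is square integrable because $\kappa>2\eta$. The functions $e^{-x/2}L_k(x)$ form an orthonormal basis of $L^2(0,\infty)$. Hence $b$ is of the form $u_\theta$, and so is $j$. For a function $y$ on $\partial H$ let
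$$\|y\|^2:=\int_\IR|y(-\eta+it)|^2e^{-\sqrt{|t|}}dt.$$
For a degree $m_n$ define
\begin{equation}
\label{eq:ridge}
\theta_n(a):=\underset{\theta\in\IR^{m_n+1}}{\operatorname{argmin}}\ \ n\|\K_au_\theta\|^2+\|\theta\|_2^2.
\end{equation}
This is a ridge regression, so the minimiser is unique and solves a linear system. Let $\hat a^I$ and $\hat a^J$ be obtained by replacing $M_c(z)$ with $n^{-1}\sum_i\exp(-zS^{(c)}_i)$. Our estimators are
$$\hat b_n:=u_{\theta_n(\hat a^I)},\qquad \hat j_n:=u_{\theta_n(\hat a^J)},\qquad \hat g_n:=\hat j_n/\hat b_n.$$

Both the analysis of $\hat g_n$ and the construction of the density estimator use the following way to recover a function from its differences.

\begin{lemma}
\label{lem:cauchy}
Let $D>0$, $\epsilon\geq0$, $x_0\in\IR$ and $\xi(w):=\Re w-\epsilon|\Im w|-x_0$. Let $\rho$ be continuous on the band $\{0\leq\xi\leq D\}$, analytic inside, and $O(e^{\sigma|\Im w|})$ for some $\sigma<2\pi/D$. Let $\Gamma:=\{\xi=0\}$ be oriented upwards. Then, for $v,v'$ inside the band,
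$$\rho(v)-\rho(v')=\frac1{2iD}\int_\Gamma\big(\rho(w+D)-\rho(w)\big)\left(\cot\frac{\pi(w-v)}D-\cot\frac{\pi(w-v')}D\right)dw.$$
\end{lemma}
\begin{proof}
Let $v\neq v'$. The difference of the cotangents is $D$-periodic and is $O(e^{-2\pi|\Im w|/D})$ as $|\Im w|\to\infty$. Its only poles in the band are $v$ and $v'$, with residues $\pm D/\pi$. Apply the residue theorem to the part of the band where $|\Im w|\leq Y$, and let $Y\to\infty$.
\end{proof}

For the density estimator let $r_0=0$ and $r_1=r>0$. Denote by $\mathcal C(\alpha,\gamma,B)$ the set of models satisfying (M), $\IE(I+G)\leq B$ and
\begin{equation}
\label{eq:class}
\frac1B\leq(1+|w|)^\alpha|b(w)|\leq B\quad(0\leq\Re w\leq r),\qquad \frac1B\leq(1+|t|)^\gamma|\Phi_G(t)|\leq B\quad(t\in\IR).
\end{equation}
For large $B$, gamma distributions with shapes $\alpha$ and $\gamma$ are an example. For $\gamma\geq1$ the generation time has a square integrable density $\phi_G$.

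\begin{lemma}
\label{lem:inversion}
For a model in $\mathcal C(\alpha,\gamma,B)$ let $\vartheta$ be the continuous argument of $\Phi_1/\Phi_0$ with $\vartheta(0)=0$. Then $|\vartheta(t)|\leq C(1+|t|)^{\alpha+1}$ with $C=C(\alpha,B,r)$, and
\begin{equation}
\label{eq:inversion}
\Phi_G(t)=\Phi_0(t)\frac{|\Phi_1(t)|}{|\Phi_0(t)|}\exp\left(-\frac1r\,\mathrm{p.v.}\!\int_\IR\vartheta(\tau)\left(\coth\frac{\pi(\tau-t)}r-\coth\frac{\pi\tau}r\right)d\tau\right).
\end{equation}
\end{lemma}
\begin{proof}
On the strip $0\leq\Re w\leq r$ let $\rho(w):=\log b(w)-wr^{-1}\log b(r)$, with $\rho(0)=0$. Since $|b'|\leq B$, the function $\rho$ is continuously differentiable on the closed strip and $|\rho'(w)|\leq C(1+|w|)^\alpha$. By \eqref{eq:M}, $\ell(t):=\rho(r+it)-\rho(it)$ is the continuous logarithm of $\Phi_1/\Phi_0$ with $\ell(0)=0$. This gives the bound on $\vartheta=\Im\ell$.

Apply Lemma \ref{lem:cauchy} with $D=r$ and $\epsilon=x_0=0$, and let $v\to it$, $v'\to0$. The Sokhotski-Plemelj formula and $\cot(iy)=-i\coth y$ yield
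$$\rho(it)=-\frac{\ell(t)}2-\frac i{2r}\,\mathrm{p.v.}\!\int_\IR\ell(\tau)\left(\coth\frac{\pi(\tau-t)}r-\coth\frac{\pi\tau}r\right)d\tau.$$
Take real parts and use $\Phi_G(t)=\Phi_0(t)/|b(it)|^2=\Phi_0(t)e^{-2\Re\rho(it)}$.
\end{proof}

Let $T:=n^{1/(2\gamma+4\alpha+1)}$ and let $\hat\Phi_0,\hat\Phi_1$ be the empirical characteristic functions. If one of them has a zero in $[-2T,2T]$, put $\hat\phi_{G,n}:=0$. Otherwise insert them into the right hand side of \eqref{eq:inversion} and restrict the integral to $[-2T,2T]$. Let $\hat\Phi_G(t)$ be the projection of the result onto the disc of radius $B(1+|t|)^{-\gamma}$ around zero, and put
$$\hat\phi_{G,n}(x):=\frac1{2\pi}\int_{-T}^Te^{-itx}\hat\Phi_G(t)dt.$$

\section{Theory}
\label{sec:theory}
We now state the three results. A tilde marks the quantities of a second model, and $\sim$ denotes equality in law.

\begin{theorem}[Identification]
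\label{thm:ident}
\leavevmode
\begin{enumerate}
\item[(i)] Let two models satisfy (M) with the same $r_0<r_1$. If $P_{r_c}=\tilde P_{r_c}$ for $c=0,1$, then $\tilde G\sim G$ and $\tilde I\sim I+\tau$ for some $\tau\in\IR$.
\item[(ii)] For every $r\in\IR$ there are two models with independent, non-negative and bounded $I_1,I_2,G$ which have the same $P_r$ and different variances of the generation time.
\item[(iii)] Let $r_0<r_1<r_2$. Let two models satisfy (D) with $b(r_0),\tilde b(r_0)<\infty$, and let $I$ be non-degenerate. If $P_{r_c}=\tilde P_{r_c}$ for $c=0,1,2$, then $\tilde\beta=\beta$ and $(\tilde G,\tilde I_1)\sim(G,I_1+\tau)$ for some $\tau\in\IR$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Asymptotic Normality]
\label{thm:clt}
Assume (M), (T) and $m_n/(\log n)^5\to\infty$. For every compact $K\subset H$, the process $\sqrt n(\hat b_n-b,\hat j_n-j)$ converges weakly in $C(K)^2$ to a centred Gaussian process. If $b$ has no zero in $K$, then $\sqrt n(\hat g_n-g)$ converges weakly in $C(K)$ to a centred Gaussian process as well. The bootstrap which resamples within each of the two samples estimates these limit laws consistently.
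\end{theorem}

\begin{theorem}[Minimax Rate]
\label{thm:minimax}
Let $r_0=0$, $r_1=r>0$, $\alpha>0$ and $\gamma\geq1$. There is $B_0=B_0(\alpha,\gamma,r)$ such that for every $B\geq B_0$, as $n\to\infty$,
$$\inf_{\hat\phi}\ \sup_{\mathcal C(\alpha,\gamma,B)}\IE\int_\IR\big(\hat\phi(x)-\phi_G(x)\big)^2dx\ \asymp\ n^{-\frac{2\gamma-1}{2\gamma+4\alpha+1}}.$$
The infimum is over all estimators, and $\hat\phi_{G,n}$ attains the rate.
\end{theorem}

\subsection{Discussion of the Theorems}
\label{subsec:discussion}
The function $b$ is positive on the real axis. The restriction on $K$ in Theorem \ref{thm:clt} is therefore void for the features of epidemiological interest.

\begin{corollary}
\label{cor:features}
Under the conditions of Theorem \ref{thm:clt} the following holds.
\begin{enumerate}
\item[(i)] For all $s\geq0$ and $k\in\mathbb N$, the sequences $\sqrt n(1/\hat g_n(s)-R(s))$ and $\sqrt n((-1)^k\hat g_n^{(k)}(0)-\IE(G^k))$ have centred normal limits. The same is true for the plug-in estimators of the central moments of $I$ based on $\hat b_n$. If the limit variance is positive, bootstrap confidence intervals have asymptotically the nominal level.
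\item[(ii)] Let $\hat F_{G,n}$ be a distribution function on $[0,\infty)$ whose Laplace transform minimises the uniform distance to $\hat g_n$ on $[0,1]$ up to $1/n$. Then $\hat F_{G,n}$ converges weakly in probability to the distribution function of $G$. The convergence is uniform if the limit is continuous.
\end{enumerate}
\end{corollary}
The proof is in Section \ref{subsec:cor_proofs}. The values $R(r_0)$ and $R(r_1)$ are special: \eqref{eq:M} gives $M_c(r_c)=g(r_c)$, which is the identity of \citet{P21}. The corollary adds the rest of the curve, including growth rates above the observed ones, and quantities like the variance of $G$.

\begin{remark}[Assumptions of Theorem \ref{thm:clt}]
The degree $m_n$ has no upper limit, and the penalty in \eqref{eq:ridge} need not be adapted to any smoothness. For $r_0=0$ and $r_1=\log(2)/5$ per day, (T) asks for an exponential moment of order slightly above $0.14$ per day. This covers all bounded distributions, Weibull distributions with shape above one, and gamma distributions with rate above $\kappa$. It excludes an untruncated log-normal incubation period, for which we prove only identification. The limit variance depends on the model, and we claim no uniformity over all models.
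\end{remark}

\begin{remark}[The Price of Missing Exposure Data]
If $b$ were known, Fourier inversion of $\hat\Phi_0(t)/|b(it)|^2$ over $[-T,T]$ would have risk $O(T^{4\alpha+1}/n+T^{1-2\gamma})$. The best $T$ gives $n^{-(2\gamma-1)/(2\gamma+4\alpha)}$. By Theorem \ref{thm:minimax}, not knowing $b$ has the same effect on this rate as half an additional derivative in the noise. Constants matter too. For a gamma incubation period with mean $5.5$ and standard deviation $2.1$ days, the mean serial intervals at the rates $0$ and $\log(2)/5$ differ by about $0.55$ days. The method is thus meant for large contact tracing datasets.
\end{remark}

\subsection{Proof of Theorem \ref{thm:ident}}
We use twice the following consequence of Schwarz reflection. A function which is continuous on a closed half-plane, analytic inside and zero on a boundary segment vanishes identically.

\begin{proof}[Proof of (i) and (iii)]
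Part (i) corresponds to $\beta=\tilde\beta=0$ and $G'=G$. For $\Re w\geq0$ let $B_c(w):=b(r_c+(1-\beta)w)/b(r_c)$. By \eqref{eq:Pr},
\begin{equation}
\label{eq:cf}
\Phi_c(t)=\Phi_{G'}(t)\Phi_I(t)B_c(it).
\end{equation}
The first two factors do not depend on $c$ and do not vanish near $t=0$. Hence $B_0\tilde B_c=B_c\tilde B_0$ on a segment of the imaginary axis, and therefore on the half-plane.

For $x>r_0$ let $\mu(x):=-b'(x)/b(x)$. This is the mean of a tilted version of $I$, and $-\mu'(x)$ is its variance. So $\mu$ is non-negative and non-increasing, and it is strictly decreasing if $I$ is non-degenerate. Logarithmic differentiation shows that
\begin{equation}
\label{eq:d}
d(x):=(1-\beta)\mu\big(r_c+(1-\beta)x\big)-(1-\tilde\beta)\tilde\mu\big(r_c+(1-\tilde\beta)x\big),\qquad x>0,
\end{equation}
does not depend on $c$.

Suppose first that $\beta=\tilde\beta$. By \eqref{eq:d}, $\tilde\mu-\mu$ is $\Delta$-periodic on $(r_0,\infty)$. It has a limit at infinity, so it equals a constant $\tau$. Thus $\tilde b(x)$ is proportional to $e^{-\tau x}b(x)$, and $\tilde I\sim I+\tau$ by uniqueness of Laplace transforms. Now \eqref{eq:cf} shows that the characteristic functions of $\tilde G'$ and $G'-\beta\tau$ agree near zero. Both variables are bounded from below, because $G'\geq-\beta I_1$ with $G'$ independent of $I_1$, and likewise in the second model. Their characteristic functions thus extend analytically to the upper half-plane, and $\tilde G'\sim G'-\beta\tau$. This gives $(\tilde G,\tilde I_1)\sim(G,I_1+\tau)$.

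It remains to exclude $\beta\neq\tilde\beta$ in (iii). In that case $\lambda_0:=0$, $\lambda_1:=1/(1-\beta)$ and $\lambda_2:=1/(1-\tilde\beta)$ are distinct. With $u(x):=\mu(x/\lambda_1)/\lambda_1$ and $\tilde u(x):=\tilde\mu(x/\lambda_2)/\lambda_2$, equation \eqref{eq:d} reads $u(x+\lambda_1r_c)=\tilde u(x+\lambda_2r_c)+d(x)$. So for every permutation $\pi$ of $\{0,1,2\}$ and all large $x$,
$$u(x+\lambda_1r_{\pi(1)}+\lambda_2r_{\pi(2)})=\tilde u\big(x+\lambda_2(r_{\pi(1)}+r_{\pi(2)})\big)+d(x+\lambda_2r_{\pi(2)}).$$
Multiply by $\sgn\pi$ and sum over $\pi$. Each term on the right is invariant under a transposition, so the right hand side cancels. By Theorem \ref{thm:hciz}, there is a compactly supported probability measure $\nu$ such that $\bar u(x):=\int u(x+s)\nu(ds)$ has vanishing third derivative for large $x$. Being bounded there, $\bar u$ is eventually constant. This is impossible because $u$ is strictly decreasing.
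\end{proof}

\begin{proof}[Proof of (ii)]
Let $I_0\geq0$ and $G_0\geq1$ be bounded. Let $X$ be uniform on $[0,1]$ and let $X^*$ have a density proportional to $e^{-rx}$ on $[0,1]$, all four variables being independent. By \eqref{eq:M}, the model with $I\sim I_0+X$, $G\sim G_0$ and the model with $I\sim I_0$, $G\sim G_0+X-X^*$ have the same $P_r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
\label{subsec:proof_clt}
From now on $C$ denotes a finite constant which may change from line to line. We want to apply Lemma \ref{lem:cauchy} to a ratio of transforms. The denominator may have infinitely many zeros, but the next lemma provides a slightly bent band which avoids them. It is proven in Section \ref{subsec:lemma_proofs}.

\begin{lemma}
\label{lem:band}
Let $F\not\equiv0$ be bounded and analytic on $\{\Re w>0\}$, and let $D,\sigma>0$. There are $x_0,\epsilon>0$ and $C$ such that, with $\xi(w):=\Re w-\epsilon|\Im w|-x_0$,
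$$|F(w)|\geq C^{-1}e^{-\sigma|\Im w|}\qquad\textrm{whenever }0\leq\xi(w)\leq D.$$
\end{lemma}

\begin{proposition}[Stability]
\label{prop:stability}
Let $f,q\in\mathcal A$ with $f(0)=1$, and let $K\subset H$ be compact. There is a constant $C$ such that
$$\sup_K|h|\leq C\,\big\|q\,[f,h]\big\|$$
for all $h$ which are continuous on $\overline H$, analytic in $H$, of order $O(1+|w|)$, and satisfy $h(0)=0$.
\end{proposition}
Note that $C$ does not depend on the constant in the growth bound for $h$.

\begin{proof}
Put $\delta:=\|q[f,h]\|$ and $\psi(w):=\exp(-\sqrt{(w+\eta)/2})$. On $\overline H$ we have $|\psi(w)|^2\leq e^{-\sqrt{|w+\eta|}}$, with equality on $\partial H$. So $\Psi:=\psi q[f,h]$ decays faster than any power, and its norm in $L^2(\partial H)$ is $\delta$. Cauchy's formula and the Cauchy-Schwarz-Inequality give $|\Psi(w)|\leq\delta(\Re w+\eta)^{-1/2}$. Let $F(w):=\psi(w)q(w)f(w)f(w+\Delta)$ and $\rho:=h/f$. Then $F\in\mathcal A$, and wherever $F(w)\neq0$,
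\begin{equation}
\label{eq:step}
|\rho(w+\Delta)-\rho(w)|=\left|\frac{\Psi(w)}{F(w)}\right|\leq\frac{\delta}{|F(w)|\sqrt{\Re w+\eta}}.
\end{equation}

Take the band of Lemma \ref{lem:band} for $F$, $D=2\Delta$ and $\sigma=\pi/(2\Delta)$. It does not depend on $h$. Since $|F|\leq C|f|$, the function $\rho$ is analytic on the band and of order $(1+|w|)e^{\sigma|\Im w|}$. As $2\pi/D=2\sigma$, Lemma \ref{lem:cauchy} applies.

Let $E\subset H$ be a closed, axis-parallel rectangle with $K\cup\{0\}$ in its interior. Let $Y:=\max_E|\Im w|$ and
$$Q:=\{v:\ \Delta/2\leq\xi(v)\leq3\Delta/2,\ |\Im v|\leq Y\}.$$
For $v,v'\in Q$ and $w\in\Gamma$ the difference of cotangents is at most $Ce^{-2\sigma|\Im w|}$ in modulus. Two applications of \eqref{eq:step} give $|\rho(w+2\Delta)-\rho(w)|\leq C\delta e^{\sigma|\Im w|}$ on $\Gamma$. Fixing $v'\in Q$ and writing $\rho_0:=\rho(v')$, we obtain
\begin{equation}
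\label{eq:core}
\sup_Q|\rho-\rho_0|\leq C\delta.
\end{equation}

Let $E'\subset H$ be a closed rectangle containing $E\cup Q$. It contains finitely many zeros of $F$. After shrinking $E$ slightly, the compact set $(\partial E+\Delta\mathbb Z)\cap E'$ contains none of them, so $|F|\geq1/C$ there. Every $w\in\partial E$ is joined to a point of $Q$ by a bounded number of horizontal steps of length $\Delta$ within this set. By \eqref{eq:step} and \eqref{eq:core}, $|\rho-\rho_0|\leq C\delta$ on $\partial E$. Thus $|h-\rho_0f|\leq C\delta$ on $\partial E$, and on $E$ by the maximum principle. Evaluating at $w=0$ gives $|\rho_0|\leq C\delta$, and the claim follows.
\end{proof}

Next we linearise \eqref{eq:ridge}. Let $\mathbb L$ be the space of functions $y$ with $\|y\|<\infty$, regarded as a real Hilbert space. Let $\mathbb A$ be the Hilbert space of pairs $a$ with $\|a\|_{\mathbb A}^2:=\sum_c\|(1+|w|)a_c\|^2<\infty$. Let $\mathcal O(H)$ be the space of analytic functions on $H$ with locally uniform convergence.

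\begin{lemma}
\label{lem:ridge}
Let $(a,f)$ be as in Lemma \ref{lem:linear} and let $m_n/(\log n)^5\to\infty$. There is a continuous, real-linear map $\Lambda:\mathbb A\to\mathcal O(H)$ with the following property. If $Z_n\to Z$ in $\mathbb A$ and $a_n:=a+Z_n/\sqrt n$, then $\sqrt n(u_{\theta_n(a_n)}-f)\to\Lambda Z$.
\end{lemma}
\begin{proof}
Write $h_\theta:=u_\theta-1$, which is linear in $\theta$. With $\zeta=w+2\eta$, summing a geometric series gives for $\Re\zeta>0$ and $m\geq0$
\begin{equation}
\label{eq:geom}
\sum_{k\geq m}|e_k(w)|^2=\frac1{2\Re\zeta}\left(1-\frac{2\Re\zeta}{|\zeta+1/2|^2}\right)^m.
\end{equation}
Hence $h_\theta$ is analytic on $\{\Re w>-2\eta\}$ with $|h_\theta(w)|\leq|w|\,\|\theta\|_2(2\Re\zeta)^{-1/2}$. In particular $\|\K_Zh_\theta\|\leq C\|Z\|_{\mathbb A}\|\theta\|_2$ and $\|\K_Zu_\theta\|\leq C\|Z\|_{\mathbb A}(1+\|\theta\|_2)$.

Let $\mathbb L_0$ be the closure of $\{\K_ah_\theta:\theta\in\ell^2\}$ in $\mathbb L$. By Lemma \ref{lem:linear} and Proposition \ref{prop:stability}, the map $\K_ah_\theta\mapsto h_\theta$ is well defined and extends to a continuous linear map $\mathcal S:\mathbb L_0\to\mathcal O(H)$. We extend it by zero on $\mathbb L_0^\perp$ and put $\Lambda Z:=-\mathcal S\K_Zf$.

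Write $f=u_{\theta^*}$ and let $f_m$ be obtained by truncating $\theta^*$ after index $m$. By \eqref{eq:geom}, $\K_af=0$ and the boundedness of $a$,
$$\|\K_af_m\|^2\leq C\int_\IR(1+t^2)\exp\left(-\frac m{C(1+t^2)}-\sqrt{|t|}\right)dt\leq C\exp\left(-m^{1/5}/C\right).$$
For the last step split the integral at $|t|=m^{2/5}$. Thus $n\|\K_af_{m_n}\|^2\to0$, and the criterion \eqref{eq:ridge} for $a_n$ stays bounded at $f_{m_n}$. Write $\theta_n=\theta_n(a_n)$, $u_n=u_{\theta_n}$ and $h_n=u_n-f=h_{\theta_n-\theta^*}$. It follows that $\theta_n$ is bounded in $\ell^2$ and that the residual
\begin{equation}
\label{eq:residual}
y_n:=\sqrt n\,\K_{a_n}u_n=\sqrt n\,\K_ah_n+\K_{Z_n}u_n
\end{equation}
is bounded in $\mathbb L$.

By \eqref{eq:residual}, $\K_ah_n\to0$, so $h_n=\mathcal S\K_ah_n\to0$ in $\mathcal O(H)$. The $h_n$ are locally uniformly bounded on $\{\Re w>-2\eta\}$. By Vitali's theorem they tend to zero on $\partial H$ as well. Since $|h_n(w)|\leq C|w|$ on $\overline H$, dominated convergence yields $\K_Zh_n\to0$. Hence $\K_{Z_n}u_n\to\K_Zf$.

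For finitely supported $\theta$ and large $n$, the normal equations of \eqref{eq:ridge} state that
$$\langle y_n,\K_{a_n}h_\theta\rangle=-n^{-1/2}\langle\theta_n,\theta\rangle.$$
So $\langle y_n,\K_ah_\theta\rangle\to0$. These vectors $\K_ah_\theta$ are dense in $\mathbb L_0$, and therefore the projection of $y_n$ onto $\mathbb L_0$ tends weakly to zero. Consequently $\mathcal Sy_n\to0$ pointwise. The sequence is locally bounded, so the convergence holds in $\mathcal O(H)$. Applying $\mathcal S$ to \eqref{eq:residual} gives $\sqrt nh_n=\mathcal Sy_n-\mathcal S\K_{Z_n}u_n\to\Lambda Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The components of $\hat a^I$ and $\hat a^J$ are constant multiples of sample means of $e^{-zS^{(c)}}$, with $z$ on a vertical line. Its real part $x$ is $r_0+\eta$ or $-\eta$ for $c=0$, and $r_0+\eta$ or $\Delta-\eta$ for $c=1$. In each case $2x\geq-\kappa$ and $r_c-2x\geq-\kappa$, so $\IE|e^{-zS^{(c)}}|^2=M_c(2x)<\infty$. By Theorem \ref{thm:hilbert},
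$$(Z_n^I,Z_n^J):=\sqrt n(\hat a^I-a^I,\hat a^J-a^J)$$
converges weakly in $\mathbb A^2$ to a centred Gaussian element.

Lemma \ref{lem:ridge} asserts continuous convergence of the maps $Z\mapsto\sqrt n(u_{\theta_n(a+Z/\sqrt n)}-f)$. They therefore converge uniformly on compact subsets of $\mathbb A$. By tightness,
$$\sqrt n(\hat b_n-b,\hat j_n-j)=(\Lambda^IZ_n^I,\Lambda^JZ_n^J)+o_P(1),$$
where $\Lambda^I,\Lambda^J$ are the two maps from the lemma. This proves the first claim. The second follows from $\hat g_n-g=\big((\hat j_n-j)-g(\hat b_n-b)\big)/\hat b_n$.

Mark bootstrap versions by a star and let $Z_n^*:=\sqrt n(\hat a^*-\hat a)$ for either pair. By Theorem \ref{thm:hilbert}, $Z_n+Z_n^*$ is tight, so the same expansions hold with $Z_n+Z_n^*$ in place of $Z_n$. Subtracting them gives
$$\sqrt n(\hat b_n^*-\hat b_n,\hat j_n^*-\hat j_n)=(\Lambda^IZ_n^{I*},\Lambda^JZ_n^{J*})+o_P(1),$$
and correspondingly for $\hat g_n^*$. The last claim now follows from Theorem \ref{thm:hilbert}.
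\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
Put $p:=2\alpha+\gamma>1$. Then $T^{2p+1}=n$, and the claimed rate is $T^{1-2\gamma}$. Constants depend only on $\alpha,\gamma,r$ and $B$.

\begin{proof}[Proof of the upper bound]
By \eqref{eq:M} and \eqref{eq:class}, $|\Phi_c(t)|\asymp(1+|t|)^{-p}$. So $P_{r_c}$ has a density bounded by $C$. Moreover $\IE|S^{(c)}|\leq2B$, whence $1-|\Phi_c(t)|^2\leq C|t|$. For $\zeta_c:=\hat\Phi_c/\Phi_c-1$ we obtain
\begin{equation}
\label{eq:zeta}
\IE|\zeta_c(t)|^2\leq\frac Cn\min(|t|,1)(1+|t|)^{2p},\qquad \IE|\zeta_c(t)|^4\leq\frac C{n^2}(1+|t|)^{4p}.
\end{equation}

Let $\Omega$ be the event that $|\zeta_0|,|\zeta_1|\leq1/2$ on $[-2T,2T]$. By Markov's inequality, $\hat\Phi_c$ is $n$-Lipschitz with probability at least $1-C/n$. By Hoeffding's inequality, $\IP(|\zeta_c(t)|>1/4)\leq4e^{-T/C}$ for each $|t|\leq2T$. A union bound over a grid of mesh $n^{-2}$ gives $1-\IP(\Omega)\leq C/n$. The loss is bounded, so the complement of $\Omega$ contributes at most $C/n\leq CT^{1-2\gamma}$.

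Let $y:=\log(1+\zeta_1)-\log(1+\zeta_0)$ on $\Omega$ and for $|t|\leq2T$, and $y:=0$ otherwise. On $\Omega$ and for $|t|\leq T$, the estimate before projection has the form $\Phi_G(t)e^{X(t)}$. Write $\coth(\pi\tau/r)=\sgn\tau+\chi(\tau)$. The odd function $\chi$ decays exponentially and differs from $r(\pi\tau)^{-1}\Ind(|\tau|\leq1)$ by an integrable function. Lemma \ref{lem:inversion} gives
\begin{equation}
\label{eq:X}
|X(t)|\leq C\left(|\zeta_0(t)|+|\zeta_1(t)|+|(\chi*y)(t)|+\int|\chi y|+\left|\int_0^ty\right|+e^{-T/C}\right).
\end{equation}
The convolution is a principal value, and the last term accounts for $|\tau|>2T$. Let $\omega(t):=(1+|t|)^{-\gamma}$. Because of the projection, $|\hat\Phi_G-\Phi_G|\leq2B\omega|X|$ on $\Omega$. Also $\int_{|t|>T}|\Phi_G|^2\leq CT^{1-2\gamma}$. By Plancherel's identity it suffices to show $\IE\int_{-T}^T\omega^2V^2\leq CT^{1-2\gamma}$ for each term $V$ in \eqref{eq:X}.

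This is clear for the last term and follows from \eqref{eq:zeta} for the first two. Convolution with $\chi$ is bounded on $L^2$, since $\chi$ has a bounded Fourier transform. Further,
$$|\omega(t)/\omega(\tau)-1|\leq\gamma|t-\tau|(1+|t-\tau|)^\gamma.$$
Thus $\omega\cdot(\chi*y)-\chi*(\omega y)$ is dominated by the convolution of $|\omega y|$ with a fixed integrable function. So $\IE\int\omega^2|\chi*y|^2\leq C\,\IE\int\omega^2|y|^2\leq CT^{-2\gamma}$. Minkowski's inequality and \eqref{eq:zeta} give $\IE(\int|\chi y|)^2\leq C/n$.

For the remaining term let $0\leq t\leq T$; negative $t$ is symmetric. On $\Omega$ we have $|y-\zeta_1+\zeta_0|\leq|\zeta_0|^2+|\zeta_1|^2$. The bound on the density, Plancherel's identity and \eqref{eq:zeta} yield
\begin{align*}
\IE\left|\int_0^t\zeta_c\right|^2&\leq\frac1n\IE\left|\int_0^t\frac{e^{i\tau S^{(c)}}}{\Phi_c(\tau)}d\tau\right|^2\leq\frac Cn\int_0^t\frac{d\tau}{|\Phi_c(\tau)|^2}\leq\frac{C(1+t)^{2p+1}}n,\\
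\IE\left(\int_0^t|\zeta_c|^2\right)^2&\leq C\left(\frac{(1+t)^{2p+1}}n\right)^2\leq\frac{C(1+t)^{2p+1}}n.
\end{align*}
Integration against $\omega^2$ gives $CT^{2p+2-2\gamma}/n=CT^{1-2\gamma}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We move a high-frequency factor from the incubation period to the generation time. Fix an integer $k\geq p+1$ and let $T\geq2$. Let $v$ be the Legendre polynomial of degree $k+1$ on $[0,1]$, extended by zero. Then $|v|\leq1$ and $\int x^lv(x)dx=0$ for $l=0,\dots,k$. Its Laplace transform $\psi$ satisfies $|\psi(z)|+|\psi'(z)|\leq C\min(|z|,1)^k$ on every fixed vertical strip. For a small, fixed $\epsilon>0$ put
$$m(z):=1+\epsilon\psi(z/T),\quad b_0(z):=(1+z)^{-\alpha},\quad g_0(z):=(1+z)^{-k},\quad g_1(z):=e^{-z}(1+z)^{-\gamma}.$$
The two models are given by
$$b=b_0m,\quad g=\tfrac13g_0+\tfrac23g_1\qquad\textrm{and}\qquad \tilde b=b_0,\quad \tilde g(z)=\tfrac13g_0(z)+\tfrac23g_1(z)m(z)m(-z).$$

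We check first that they belong to the class. Let $\phi_a$ be the gamma density with shape $a$ and rate one. Then $b$ is the transform of $\phi_\alpha+\epsilon\,\phi_\alpha*Tv(T\cdot)$, and
$$|\phi_\alpha*Tv(T\cdot)|(x)\leq T\int_{x-1/T}^x\phi_\alpha\leq C\phi_\alpha(x).$$
Next, $m(z)m(-z)-1$ is the transform of a function on $[-1/2,1/2]$ with $L^1$-norm at most $3\epsilon$. Its convolution with $\phi_\gamma(\cdot-1)$ vanishes below $1/2$. It is bounded in modulus by $C\epsilon\phi_k$, because $1\leq\gamma\leq k$. Also $m(0)=1$. So for small $\epsilon$, independent of $T$ and $B$, all four transforms belong to probability densities on $[0,\infty)$, and $\tilde\phi_G\geq\phi_k/6$. The means do not depend on $T$, since $m'(0)=0$. Finally, $|m-1|\leq\epsilon$ for $\Re z\geq0$, and $|g_0|\leq|g_1|$ on the imaginary axis. Hence \eqref{eq:class} holds for all $B\geq B_0(\alpha,\gamma,r)$.

By Plancherel's identity and the substitution $t=Ts$,
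$$\int(\phi_G-\tilde\phi_G)^2\geq\frac{T^{1-2\gamma}}C\int_\IR\frac{\big(|1+\epsilon\psi(is)|^2-1\big)^2}{(1+s^2)^\gamma}ds.$$
The integral is positive for small $\epsilon$, because the cosine transform $\Re\psi(is)$ of $v$ is not identically zero.

It remains to compare the laws of the observations. By \eqref{eq:M}, $M_c(z)-\tilde M_c(z)$ equals
$$\frac{b_0(z)b_0(r_c-z)}{b_0(r_c)}\left\{\frac{g_0(z)}3\left(\frac{m(z)m(r_c-z)}{m(r_c)}-1\right)+\frac{2g_1(z)m(z)}3\left(\frac{m(r_c-z)}{m(r_c)}-m(-z)\right)\right\}.$$
Let $z=x+it$ with $x=-3/4$ or $x=3(1+r_c)/4$, and let $\mu(t):=\min(1,(1+|t|)/T)^k$. The first bracket is $O(\mu)$. By the bound on $\psi'$, the second is $O(\mu/T+T^{-k})$. Since $k\geq p+1$,
\begin{align*}
\int_\IR|M_c-\tilde M_c|^2(x+it)\,dt&\leq C\int_\IR\left(\frac{\mu(t)^2}{(1+|t|)^{2k}}+\frac{\mu(t)^2T^{-2}+T^{-2k}}{(1+|t|)^{2p}}\right)dt\\
&\leq C\left(T^{1-2k}+T^{-2p-1}\right)\leq C/n.
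\end{align*}

Let $f_c$ and $\tilde f_c$ be the densities of $P_{r_c}$ and $\tilde P_{r_c}$. As $\tilde\phi_G\geq\phi_k/6$, the function $6\tilde f_c$ dominates the density of a difference of two independent gamma variables, with shapes $k+\alpha$, $\alpha$ and rates $1$, $1+r_c$. Therefore
$$1/\tilde f_c(s)\leq C\left(e^{3s/2}+e^{-3(1+r_c)s/2}\right).$$
Plancherel's identity on the two lines gives $\int(f_c-\tilde f_c)^2/\tilde f_c\leq C/n$. The $\chi^2$-divergence between the laws of the complete data is thus at most $(1+C/n)^{2n}\leq e^{2C}$. Theorem \ref{thm:lecam} finishes the proof.
\end{proof}

\section{Conclusion and Related Questions}
\label{sec:conclusion}
Under the independence assumptions of \citet{KVK22}, a second known growth rate can take the place of exposure data. It identifies the generation time distribution, and under (T) it allows $\sqrt n$-inference for reproduction numbers and moments.

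Some limitations remain. The location of the incubation period is not identified. Features which depend on it, like $\IP(G\leq I_1)$, need one external number such as the mean incubation period. The generation time distribution must be the same under both growth rates. This is natural if the rates differ through the overall level of contacts, and doubtful if they differ through faster isolation of cases. We have treated the rates as known, and under (D) we have shown identification only. We have not studied semi-parametric efficiency or finite sample behaviour. Finally, Theorem \ref{thm:clt} concerns a new estimator for data without windows. It does not give the limit distribution of the sieve maximum likelihood estimator of \citet{KVK22}.

\section{Appendix}

\subsection{Results from the Literature}
The first result combines the Blaschke factorisation with the representation of positive harmonic functions (\citet{Ga07}, Chapters I and II).

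\begin{theorem}
\label{thm:nevanlinna}
Let $F\not\equiv0$ be analytic on $\{\Re w>0\}$ with $|F|\leq1$, and let $z_k$ be its zeros, repeated by multiplicity. Then $\sum_k\Re z_k/(1+|z_k|^2)<\infty$. There are $\tau\geq0$ and a measure $\nu\geq0$ with $\int(1+t^2)^{-1}\nu(dt)<\infty$ such that
$$-\log|F(w)|=\tau\Re w+\int_\IR\frac{\Re w}{|w-it|^2}\nu(dt)+\frac12\sum_k\log\left(1+\frac{4\Re w\Re z_k}{|w-z_k|^2}\right).$$
\end{theorem}

The second is the formula of \citet{HC57} and \citet{IZ80} for $3\times3$ matrices.

\begin{theorem}
\label{thm:hciz}
Let $(\lambda_0,\lambda_1,\lambda_2)$ and $(r_0,r_1,r_2)$ be two triples of distinct real numbers, and let $V:=\frac12\prod_{i<l}(\lambda_l-\lambda_i)(r_l-r_i)\neq0$. Let $\nu$ be the law of $\operatorname{tr}(\operatorname{diag}(\lambda)U\operatorname{diag}(r)U^*)$ for a Haar distributed unitary matrix $U$. Then, for every $u$ which is smooth on a sufficiently large interval,
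$$\sum_\pi\sgn(\pi)\,u\Big(\sum_i\lambda_ir_{\pi(i)}\Big)=V\int u'''d\nu.$$
\end{theorem}
The formula is usually stated for $u(s)=e^{xs}$. The general case follows because both sides are compactly supported distributions, which are determined by their Laplace transforms.

The third is the central limit theorem in Hilbert space with its bootstrap version (\citet{GZ90}).

\begin{theorem}
\label{thm:hilbert}
Let $X_i$ be iid in a separable Hilbert space with $\IE\|X_1\|^2<\infty$. Then $\sqrt n(\bar X_n-\IE X_1)$ converges weakly to a centred Gaussian element. Conditionally on the data, the bootstrap version $\sqrt n(\bar X_n^*-\bar X_n)$ converges weakly in probability to the same limit.
\end{theorem}

The last is the two-point bound (\citet{T09}, Section 2.2 and Theorem 2.2).

\begin{theorem}
\label{thm:lecam}
Suppose that two laws of the data have $\chi^2$-divergence at most $A$ and that their parameters are at distance $d$ in a metric space. Then every estimator has squared risk at least $d^2e^{-A}/16$ under one of them.
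\end{theorem}

\subsection{Proofs of Section \ref{subsec:discussion}}
\label{subsec:cor_proofs}
\begin{proof}[Proof of Corollary \ref{cor:features}]
For (i), apply Theorem \ref{thm:clt} to the union $K$ of $\{s\}$ and a closed disc around zero on which $b\neq0$. With probability tending to one, $\hat b_n$ has no zero on the disc, so $\hat g_n$ is analytic there. By Cauchy's formula, derivatives at zero are given by continuous linear functionals on $C(K)$. The claims follow from the delta method and its bootstrap version. The shift of $I$ made in Section \ref{sec:methodology} does not change its central moments.

For (ii), the triangle inequality shows that the Laplace transform of $\hat F_{G,n}$ converges to $g$ uniformly on $[0,1]$, in probability. Every subsequence has a further subsequence along which this holds almost surely. Along it, every vague limit point has Laplace transform $g$ on $(0,1]$ and is therefore the law of $G$. This gives weak convergence. Uniformity follows from P\'olya's theorem.
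\end{proof}

\subsection{Proofs of Section \ref{subsec:proof_clt}}
\label{subsec:lemma_proofs}
\begin{proof}[Proof of Lemma \ref{lem:band}]
We may assume $|F|\leq1$ and use Theorem \ref{thm:nevanlinna}. Fix $\epsilon_0\in(0,1/4]$ with $2\epsilon_0\tau<\sigma$, and let
$$W:=\{w:\ \Re w\geq\max(2,\epsilon_0|\Im w|)\}.$$
On $W$ we have $1+|w|\leq C\Re w$. Call a point $z$ \emph{near} $w$ if $|z-w|<\frac12\Re w$. If $w\in W$ and $z$ is not near $w$, then $1+|z|\leq C|w-z|$. We use $\log(1+x)\leq x$ and dominated convergence. It follows that the integral in Theorem \ref{thm:nevanlinna} and the zeros which are not near $w$ together contribute $o(|w|)$ as $w\to\infty$ in $W$.

Let $\mathcal Z$ be the collection of zeros which are near some point of $W$. They satisfy $1\leq\Re z$ and $|z|\leq C\Re z$. Hence $\sum_{z\in\mathcal Z}1/|z|<\infty$.

We choose the band at random. For $N\geq2$, let $x_0$ and $\epsilon$ be independent and uniform on $[N,2N]$ and $[\epsilon_0,2\epsilon_0]$. The band then lies in $W$. We claim that for all $z$ with $\Re z>0$ and all $v>0$,
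\begin{equation}
\label{eq:anti}
\IP(|\xi(z)|\leq v)\leq Cv/|z|,
\end{equation}
where $C$ depends only on $\epsilon_0$. If $|\Im z|\geq|z|/2$, this follows by conditioning on $x_0$. If $|z|\leq8N$, it follows by conditioning on $\epsilon$. In the remaining case $\xi(z)\geq(\sqrt3/2-1/4-1/4)|z|\geq|z|/3$, and \eqref{eq:anti} holds with $C=3$.

The inequality $|\xi(z)|\leq2D$ requires $|z|\geq N-2D$. By \eqref{eq:anti}, the probability that it holds for some $z\in\mathcal Z$ is at most $2CD\sum_{z\in\mathcal Z,\,|z|\geq N-2D}1/|z|$. This is less than one for large $N$. Moreover, \eqref{eq:anti} gives $\IE\log^+(|z|/|\xi(z)|)\leq C$. We can therefore fix $x_0$ and $\epsilon$ such that $|\xi(z)|>2D$ for all $z\in\mathcal Z$ and
\begin{equation}
\label{eq:sum}
\sum_{z\in\mathcal Z}\frac1{|z|}\left(1+\log^+\frac{|z|}{|\xi(z)|}\right)<\infty.
\end{equation}
In particular, the band contains no zero of $F$.

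Let $w$ lie in the band and let $z$ be a zero near $w$. Then $|w|/2\leq|z|\leq2|w|$. Since $\xi$ is $2$-Lipschitz and $|\xi(w)|\leq D<|\xi(z)|/2$, we also have $|w-z|\geq|\xi(z)|/4$. So $z$ contributes at most $C(1+\log^+(|z|/|\xi(z)|))$ to $-\log|F(w)|$. All zeros near $w$ together contribute at most $C|w|$ times the part of the series \eqref{eq:sum} with $|z|\geq|w|/2$. This is $o(|w|)$.

On the band we have $\Re w\leq x_0+D+2\epsilon_0|\Im w|$. Altogether,
$$-\log|F(w)|\leq(2\epsilon_0\tau+o(1))\,|\Im w|\qquad\textrm{as }w\to\infty\textrm{ in the band}.$$
On bounded parts of the band, $F$ is continuous and has no zeros. Since $2\epsilon_0\tau<\sigma$, the lemma follows.
\end{proof}

\end{document}
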